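# The Exact Capacity Region of Large Cache-Aided Broadcast Channels with Multi-Layer Messages and Channel-Oblivious Uncoded Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delivery of scalable files over a cache-aided Gaussian broadcast channel (BC) is considered. The users form $J$ classes of increasing channel quality, and a user of class $j$ needs the first $j$ layers of its file. The caches store uncoded bits and are filled before it is known which user will belong to which class. Delivery is unrestricted. We determine the capacity region exactly in the limit of large classes and a large library, for any fixed number of layers, noise variances, power and per-user cache size per file. For finite systems, the inner and outer bounds differ by an explicit factor that tends to one. The optimal scheme superposes Gaussian codewords over nested groups of users. The converse orders the library bits by how widely they are cached, and then follows a monotone sequence of bottleneck classes through the entropy power inequality. Under the same assumptions, we obtain a single-letter capacity region for every degraded discrete memoryless BC. For the Gaussian BC, we also give every limiting weighted sum capacity in closed form, up to the local caching gain.

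## I. Introduction

Coded caching [1] lets a single transmission serve many users with different requests. For a noiseless link, equal caches and uncoded placement, its optimal performance is known [2], [3]. Over a noisy BC, a multicast packet is limited by its weakest receiver. Cache assignment and joint cache-channel coding are used against this bottleneck in [4], where the bounds meet for small and for large caches. Placement without channel knowledge is studied in [5]–[7]. For that setting, the high-SNR delivery time is known within a factor of 4 [6], improved to 2.01 in [7]. The two-user Gaussian problem with uncoded placement is solved in [8]. In these works all the users receive their files at one rate.

Mohammadi Amiri and Gündüz [9], following the noiseless model of [10], proposed to code the files in layers and to give more layers to better channels. They asked for the resulting capacity region. They gave inner bounds based on time-division, superposition and dirty paper coding, together with an outer bound for uncoded placement. The bounds do not meet. As observed in [7], their placement also depends on the channel that each user will have. Lampiris and Caire [11] designed a scheme that combines scalable coding, superposition and channel-oblivious placement. We know of no exact capacity region at finite SNR for either formulation with arbitrarily many layers and arbitrary cache size.

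Here we find this region for channel-oblivious uncoded placement, in the limit of many users per class and many files. Oblivious placement is the situation in adaptive streaming, where a user announces both its file and the quality its channel supports only at request time. The converse covers all delivery schemes and all divisions of the total cache among the users. It does not cover coded placement, or placement that knows each user's channel as in [9].

The usual converse [2]–[4], [9] lists the users in some order and gives each one the knowledge of its predecessors. We order the *bits* instead, starting with the most widely cached. The chain-rule argument behind Shearer's inequality [12], [13] then constrains all the classes through one common chain of auxiliary variables. Each auxiliary variable appears at every noise level and with both signs, so Bergmans' argument [14] does not apply directly. We show that the class which determines the power changes monotonically along the chain. This puts every use of the entropy power inequality (EPI) in the right direction.

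The scheme builds on known ideas. Its subfiles are those of decentralized caching [15], and its receivers use side information in channel decoding as in [4], [16]. A subfile may be sent to a smaller group than the one that caches it, as in [17]. Superposing a packet for a group on a packet for a subgroup is the two-level construction of [9], which we extend to random chains of groups.

*Notations:* $[L]=\{1,\dots,L\}$, $\bar p=1-p$ and $x^+=\max\{x,0\}$. Rates are in bits per channel use. For the noise variance $\sigma_j^2$ we write
$$C_j(z)=\tfrac12\log_2\Big(1+\frac{z}{\sigma_j^2}\Big),\qquad \gamma_j(z)=C_j'(z)=\frac{\log_2 e}{2(\sigma_j^2+z)} .$$

## II. System Model and Preliminaries

Fix noise variances $\sigma_1^2\ge\dots\ge\sigma_J^2>0$ and a rate tuple $\mathbf R=(R_1,\dots,R_J)$ with $0=R_0\le R_1\le\dots\le R_J$. The library has $N$ independent files, each consisting of $\lfloor nR_J\rfloor$ independent uniform bits. Layers $1,\dots,j$ of a file are its first $\lfloor nR_j\rfloor$ bits, so layer $j$ has rate $R^{(j)}=R_j-R_{j-1}$.

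There are $K=K_1+\dots+K_J$ users. An *assignment* $\mathbf s\in[J]^K$ puts $K_j$ of them in class $j$. If $s_k=j$, user $k$ observes the channel input $X^n$ in i.i.d. Gaussian noise of variance $\sigma_j^2$. It must recover layers $1,\dots,j$ of its requested file $d_k\in[N]$. Only the marginal channels matter, and $Y_j^n$ denotes a generic output of class $j$.

A code consists of the following.

- An *uncoded placement* stores each library bit $b$ at a set $\mathcal S_b\subseteq[K]$ of users, with $\sum_b|\mathcal S_b|\le nM$. It may depend on all the system parameters, including the class sizes, but not on $\mathbf s$ or $\mathbf d$.
- An encoder maps the library and $(\mathbf s,\mathbf d)$ to $X^n$, with $\|X^n\|^2\le nP$, where $P>0$.
- Each decoder uses its channel output, its cache and $(\mathbf s,\mathbf d)$.

The tuple $\mathbf R$ is achievable if the error probability, maximized over $(\mathbf s,\mathbf d)$, can be made to vanish as $n\to\infty$. The capacity region $\mathcal C(P,M)$ is the closure of the set of achievable tuples. We write
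$$m=\frac{M}{KN}>0,\qquad g=\min\{K_1,\dots,K_J,\lfloor N/J\rfloor\}.$$
Thus $m$ is the average cache size per user and file, and $g$ measures the size of the system.

We will cut each file into $L$ consecutive *segments*, with boundaries $0=u_0\le u_1\le\dots\le u_L=R_J$. Segments need not coincide with layers. The part of segment $i$ that class $j$ needs has rate
$$\rho_{j,i}=\min\{R_j,u_i\}-\min\{R_j,u_{i-1}\}. \tag{1}$$
The next lemma says that the most widely cached bits should be those at the start of the file.

**Lemma 1.** *Let $1\ge p_1\ge\dots\ge p_L>0$. Suppose that $0\le\nu_{j,a}\le\nu_{J,a}$ and $\sum_{a=1}^L\nu_{j,a}=R_j$. Put $u_i=\sum_{a\le i}\nu_{J,a}$. Then $\rho_{J,a}=\nu_{J,a}$, and*
$$\sum_{a\ge i}\bar p_a\rho_{j,a}\le\sum_{a\ge i}\bar p_a\nu_{j,a}\qquad\text{for all } j,i.$$

*Proof.* The first claim is immediate. We have $\sum_{a\le i}\nu_{j,a}\le\min\{R_j,u_i\}=\sum_{a\le i}\rho_{j,a}$, with equality for $i=L$. Hence each tail sum of $\rho_{j,\cdot}$ is at most the corresponding tail sum of $\nu_{j,\cdot}$. The sequence $a\mapsto\bar p_a\mathbf 1\{a\ge i\}$ is non-negative and non-decreasing, so it is a non-negative combination of indicators of tails. ∎

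## III. Achievable Scheme and Capacity Region

### A. Joint Cache and Nested Superposition Coding (CNSC)

With CNSC, each user caches a fraction $p_i$ of segment $i$. The channel input is a sum of $L$ codewords, or *levels*, and each user is served by level $i$ during a fraction $p_i$ of the time. Segment $a$ may be sent on any level $i\ge a$.

Formally, a *design* for $\mathbf R$ consists of an integer $L$, segment boundaries $u_i$, and numbers
$$1\ge p_1\ge\dots\ge p_L>0,\qquad P\ge z_0\ge z_1\ge\dots\ge z_L=0,$$
such that, with $c_{j,a}=C_j(z_{a-1})-C_j(z_a)$,
$$\Delta_{j,i}\triangleq\sum_{a=i}^{L}\big(p_a\,c_{j,a}-\bar p_a\,\rho_{j,a}\big)\ \ge\ 0\qquad\text{for all } j\in[J],\ i\in[L]. \tag{2}$$
Its *cost* is $\sum_i p_i(u_i-u_{i-1})$. Let $\mathcal R(P,m)$ be the closure of the set of tuples that have a design of cost at most $m$. This region does not depend on $N$ or on the class sizes.

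**Proposition 1.** *For all $N$ and $K_1,\dots,K_J$, we have $\mathcal R(P,m)\subseteq\mathcal C(P,M)$.*

**Remark 1.** For $L=1$, the design gives $R_j=(p/\bar p)\,C_j(P)$ to all the classes simultaneously, at cost $pR_J$. Each class then gets its own point-to-point capacity multiplied by the same caching gain.

### B. Capacity Region

**Theorem 1.** *Consider the system of Section II, with channel-oblivious uncoded placement and $g\ge1$. Let*
$$t=\frac{g\,m}{m+C_J(P)},\qquad \delta=\sqrt{\frac{2\ln J}{t}}+\frac{1+\frac13\ln J}{t}.$$
*Then*
$$\mathcal R(P,m)\ \subseteq\ \mathcal C(P,M)\ \subseteq\ (1+\delta)\,\mathcal R(P,m). \tag{3}$$
*In particular, fix $J$, $m$, $P$ and the noise variances. As $N$ and all the class sizes tend to infinity, at any relative speeds, the capacity region converges to $\mathcal R(P,m)$.*

In this limit, therefore, neither dirty paper coding nor non-Gaussian signalling improves on CNSC.

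**Remark 2.** The possibility of an arbitrary ordering of the rates is raised in [9]. In our model it needs no further work. Suppose one class has a channel at least as good as another, and a rate no larger. Its users can be served as members of the other class, since Proposition 1 holds for all class sizes. They can also be ignored in the converse. Deleting such classes one at a time leaves an ordered system.

The result extends beyond Gaussian noise. Suppose that the classes have discrete memoryless channels, with $Y_j$ a degraded version of $Y_{j+1}$. Let $\mathcal F_L$ be the closure of the set of arrays
$$c_{j,a}=I(U_a;Y_j\mid U_{a-1}),\qquad U_0\to U_1\to\dots\to U_L=X\to Y_j,$$
over finite-valued auxiliary variables. Define a design by (2), now with $(c_{j,a})\in\mathcal F_L$ in place of the Gaussian array.

**Theorem 2.** *With these designs, Theorem 1 holds for every degraded discrete memoryless BC with finite alphabets, under the same placement assumptions. In the definition of $t$, the term $C_J(P)$ is replaced by the capacity of the channel of class $J$.*

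We return to the Gaussian BC. For weights $w_j\ge0$ that sum to one, define
$$B_l(z)=\sum_{j=1}^J w_j\,\gamma_{\min\{j,l\}}(z),\qquad \Lambda(\mathbf w)=\int_0^P\max_{l\in[J]}\frac{B_l(z)^2}{\gamma_l(z)}\,dz .$$
The pointwise maximization is analogous to the marginal utility method for the BC without caches [18].

**Proposition 2.** *For every $m>0$,*
$$\sqrt{m\Lambda(\mathbf w)}\ \le\ \sup_{\mathbf R\in\mathcal R(P,m)}\sum_j w_jR_j\ \le\ \sqrt{m\Lambda(\mathbf w)}+m .$$

*Proof.* See Appendix A. ∎

## IV. Proof of Proposition 1

Fix a design of cost at most $m$. All the rates below are to be multiplied by a constant slightly smaller than one. This absorbs rounding and the usual power back-off, and it does not affect the closure.

**Placement phase:** Split each intersection of segment $a$ with a layer into parts labelled by the sets $\mathcal S\subseteq[K]$. Part $\mathcal S$ has relative size $p_a^{|\mathcal S|}\bar p_a^{K-|\mathcal S|}$ and is stored by the users in $\mathcal S$. Each user holds a fraction $p_a$ of segment $a$ of every file, so the total cache is at most $KNm=M$.

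**Delivery phase:** For each class $j$ there are numbers $x_{j,a,i}\ge0$, $a\le i$, with
$$\sum_{i\ge a}x_{j,a,i}=\bar p_a\rho_{j,a},\qquad \sum_{a\le i}x_{j,a,i}\le p_ic_{j,i}. \tag{4}$$
To find them, treat $a=L,L-1,\dots,1$ in turn. When segment $a$ is reached, the unused amount on levels $a,\dots,L$ is $\Delta_{j,a}+\bar p_a\rho_{j,a}$, which suffices by (2).

Let $\xi_1,\dots,\xi_K$ be independent and uniform on $[0,1]$, and put $\mathcal A_i=\{k:\xi_k\le p_i\}$. This defines a random chain $\mathbf A=(\mathcal A_1\supseteq\dots\supseteq\mathcal A_L)$. Each possible chain, of probability $\lambda(\mathbf A)$, is given a time slot of $\lambda(\mathbf A)n$ channel uses.

Consider user $k$ of class $j$, a segment $a$, and a label $\mathcal S\not\ni k$. The bits with this label that the user needs from this segment have rate $\rho_{j,a}p_a^{|\mathcal S|}\bar p_a^{K-|\mathcal S|}$. Split them into pieces of rates
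$$x_{j,a,i}\,\lambda(\mathbf A)/p_i ,$$
one for each $i\ge a$ and each chain with $k\in\mathcal A_i$ and $\mathcal A_a\setminus\{k\}=\mathcal S$. These two conditions are independent events. The piece rates therefore add up to
$$\sum_{i\ge a}x_{j,a,i}\;p_a^{|\mathcal S|}\bar p_a^{K-1-|\mathcal S|}=\rho_{j,a}\,p_a^{|\mathcal S|}\bar p_a^{K-|\mathcal S|},$$
as required.

In slot $\mathbf A$, the level-$i$ message of user $k\in\mathcal A_i$ consists of its pieces for $(i,\mathbf A)$, over all $a\le i$. By (4), its rate is at most $\lambda(\mathbf A)c_{j,i}$. Every other user in $\mathcal A_i$ has cached this message, because $\mathcal A_i\subseteq\mathcal A_a$ for $a\le i$.

For each level $i$, draw an independent Gaussian codebook of power $z_{i-1}-z_i$, indexed by the tuple of all level-$i$ messages of the slot. The server sends the sum of the $L$ selected codewords.

A user in $\mathcal A_i$ also belongs to $\mathcal A_1,\dots,\mathcal A_{i-1}$, and it decodes its levels in increasing order. At level $i$ it has already subtracted the earlier codewords. It knows every component of the level-$i$ index except its own, and it treats the later levels as noise of power $z_i$. Its message is thus decodable at any rate below $\lambda(\mathbf A)c_{j,i}$. It then knows the whole index and can subtract the codeword.

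This random coding argument holds for each fixed value of the messages, so repeated requests cause no difficulty. There are finitely many slots, users and pairs $(\mathbf s,\mathbf d)$, and the error probability vanishes. ∎

## V. Outer Bound

We prove the second inclusion in (3). Fix an achievable $\mathbf R$ and a sequence of codes for it. Some user caches at most $nm$ bits of some file. Putting this user in class $J$ and letting it request that file gives
$$R_J\le m+C_J(P). \tag{5}$$

### A. Ordering the Library

Draw a configuration $T$, independently of the library, as follows.

1. Choose $\mathbf s$ uniformly.
2. Choose a uniform $g$-element subset $\mathcal G_j$ of each class $j$.
3. Give the $Jg$ selected users distinct files, uniformly at random. The other users request file 1.

Set $L=g+1$ and $p_i=(g+2-i)/(g+1)$. For a library bit $b$, put
$$h_b=1+\max_j|\mathcal S_b\cap\mathcal G_j| .$$
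The *level* of $b$ is the index $i\in[L]$ with $h_b=(g+1)p_i$. It depends on $T$ only through the groups. Let $V_i$ consist of the values of all the bits of level at most $i$, with $V_0$ empty. Define
$$f_{j,i}=\frac1nI(X^n;Y_j^n\mid V_i,T),$$
$$\nu_{j,i}=\frac1{nN}\,\mathbb E\big[\text{number of level-}i\text{ library bits in layers }1,\dots,j\big].$$
Then $f_{j,L}=0$ and $f_{j,a-1}-f_{j,a}=\frac1nI(V_a;Y_j^n\mid V_{a-1},T)\ge0$.

**Lemma 2.** *There is a sequence $\varepsilon_n\to0$ such that, for all $j$ and $i$,*
$$\sum_{a\ge i}\bar p_a\nu_{j,a}\le\sum_{a\ge i}p_a\,(f_{j,a-1}-f_{j,a})+\varepsilon_n .$$

*Proof.* Fix $j$, $i$ and a value of $T$. Let $W_b$ be the value of bit $b$. Order the bits by increasing level, breaking ties arbitrarily, and put
$$y_b=I(W_b;Y_j^n\mid\text{all bits before } b).$$

For $k\in\mathcal G_j$, let $\mathcal E_k$ be the set of bits of level at least $i$ that are cached by $k$ or belong to file $d_k$. Let $\mathcal D_k\subseteq\mathcal E_k$ consist of those that $k$ must recover and has not cached. The cache of $k$ is determined by $V_{i-1}$ and $W_{\mathcal E_k\setminus\mathcal D_k}$. Fano's inequality and the chain rule give
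$$
\begin{aligned}
|\mathcal D_k|-n\varepsilon_n&\le I(W_{\mathcal D_k};Y_j^n\mid V_{i-1},W_{\mathcal E_k\setminus\mathcal D_k})\\
&\le I(W_{\mathcal E_k};Y_j^n\mid V_{i-1})\\
&=\sum_{b\in\mathcal E_k}I(W_b;Y_j^n\mid V_{i-1},\text{ bits of }\mathcal E_k\text{ before }b)\\
&\le\sum_{b\in\mathcal E_k}y_b .
\end{aligned}
$$
For the last step, the bits are independent, so each term equals $1-H(W_b\mid Y_j^n,\dots)$. It can only increase when we condition on all the earlier bits.

The requests in $\mathcal G_j$ are distinct. A bit $b$ therefore lies in $\mathcal E_k$ for at most $1+|\mathcal S_b\cap\mathcal G_j|\le h_b$ users $k\in\mathcal G_j$. Summing over these users,
$$\sum_{k\in\mathcal G_j}|\mathcal D_k|-gn\varepsilon_n\le(g+1)\sum_{a\ge i}p_a\,I(V_a;Y_j^n\mid V_{a-1}). \tag{6}$$

Now average over $T$. Given the groups, the request of each selected user is uniform on $[N]$. A bit of level $a$ is missing at $g-|\mathcal S_b\cap\mathcal G_j|\ge(g+1)\bar p_a$ users of $\mathcal G_j$. Hence
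$$\mathbb E\sum_{k\in\mathcal G_j}|\mathcal D_k|\ge n(g+1)\sum_{a\ge i}\bar p_a\nu_{j,a}.$$
Combine this with the average of (6), and divide by $n(g+1)$. ∎

**Lemma 3.** $\sum_i p_i\nu_{J,i}\le(1+\delta)m$.

*Proof.* Let $\theta_b=|\mathcal S_b|/K$. The placement does not depend on $\mathbf s$, and each $\mathcal G_j$ is a uniform $g$-element subset of $[K]$. By [19, Theorem 4], the moment generating function of a sample sum without replacement is at most that with replacement. Thus, for $\eta>0$,
$$\mathbb E\,e^{\eta|\mathcal S_b\cap\mathcal G_j|}\le\exp\big(g\theta_b(e^\eta-1)\big).$$
Bounding the maximum of these $J$ exponentials by their sum and using Jensen's inequality gives
$$\mathbb E\,h_b\le1+\frac{\ln J+g\theta_b(e^\eta-1)}{\eta}.$$
For $0<\eta<3$ we have $e^\eta-1\le\eta+\eta^2/(2-2\eta/3)$. With $1/\eta=x+\frac13$, the bound is at most $1+\frac13\ln J+g\theta_b+x\ln J+g\theta_b/(2x)$. The infimum over $x>0$ yields
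$$\mathbb E\,h_b\le g\theta_b+\sqrt{2g\theta_b\ln J}+1+\tfrac13\ln J .$$

There are at most $nNR_J$ bits, and $\sum_b\theta_b\le nNm$. By the Cauchy–Schwarz inequality,
$$\sum_ip_i\nu_{J,i}=\frac{\sum_b\mathbb E\,h_b}{nN(g+1)}\le m+\sqrt{\frac{2mR_J\ln J}{g}}+\Big(1+\frac{\ln J}{3}\Big)\frac{R_J}{g}.$$
Finally, (5) gives $R_J/g\le m/t$. ∎

Pass to a subsequence of blocklengths along which the bounded arrays $\nu$ and $f$ converge, and keep the same names for the limits. Lemmas 1–3 provide segment boundaries of cost at most $(1+\delta)m$. After summation by parts, they satisfy
$$\sum_{a\ge i}\bar p_a\rho_{j,a}\le p_if_{j,i-1}-\sum_{a=i}^{L-1}(p_a-p_{a+1})f_{j,a}\qquad\text{for all } j,i. \tag{7}$$
So far the form of the channel has been used only in (5).

### B. Optimality of Gaussian Superposition

**Lemma 4.** *There are powers $P\ge z_0\ge\dots\ge z_L=0$ with which these segments and caching fractions satisfy (2).*

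*Proof.* Define $\zeta_{j,a}\ge0$ by $C_j(\zeta_{j,a})=f_{j,a}$. At each blocklength,
$$\sigma_j^2+\zeta_{j,a}=\frac1{2\pi e}\,2^{\frac2nh(Y_j^n\mid V_a,T)}.$$
The conditional EPI [14], [20] states that adding independent white Gaussian noise of variance $v$ increases the right side by at least $v$. Together with the power constraint, this gives, also in the limit,
$$\zeta_{1,a}\ge\dots\ge\zeta_{J,a},\qquad P\ge\zeta_{j,0}\ge\dots\ge\zeta_{j,L}=0. \tag{8}$$

Put $z_L=0$ and $\Delta_{j,L+1}=0$. For $i=L,\dots,1$, let $z_{i-1}$ be the smallest number not below $z_i$ for which $\Delta_{j,i}\ge0$ for all $j$. It exists because each $\Delta_{j,i}$ is continuous, increasing and unbounded in $z_{i-1}$. It remains to show that $z_0\le P$.

We prove by downward induction that, for each $i\in[L+1]$, there is a *bottleneck class* $j_i$ with these properties:

- (a) $\zeta_{j_i,a}\ge z_a$ for all $a\ge i-1$;
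- (b) $\Delta_{j,i}\ge\Delta_{j_i,i}$ for all $j\ge j_i$;
- (c) $R_{j_i}\ge u_{i-1}$.

For $i=L+1$, take $j_i=J$.

Suppose that $j^*=j_{i+1}$ has been found. By (c), all the classes $j\ge j^*$ need the whole of segment $i$, so they have the same $\rho_{j,i}$. They also have $c_{j,i}\ge c_{j^*,i}$. Adding the term $a=i$ to (b) gives
$$\Delta_{j,i}\ge\Delta_{j^*,i}\qquad\text{for all } j\ge j^*. \tag{9}$$

*Case 1: $z_{i-1}=z_i$.* Take $j_i=j^*$. Property (a) follows from $\zeta_{j^*,i-1}\ge\zeta_{j^*,i}\ge z_i$. Property (b) is (9), and (c) is inherited.

*Case 2: $z_{i-1}>z_i$.* By minimality, $\Delta_{j,i}=0$ for some class $j$. By (9), we can choose such a class with $j\le j^*$. Take $j_i=j$.

Property (b) holds because all the slacks at level $i$ are non-negative. Also $\bar p_i\rho_{j,i}=p_ic_{j,i}+\Delta_{j,i+1}>0$, so $R_j>u_{i-1}$, which gives (c).

Since $j\le j^*$, (8) and the induction hypothesis give $f_{j,a}\ge C_j(z_a)$ for all $a\ge i$. The equation $\Delta_{j,i}=0$ reads
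$$\sum_{a\ge i}\bar p_a\rho_{j,a}=p_iC_j(z_{i-1})-\sum_{a=i}^{L-1}(p_a-p_{a+1})C_j(z_a).$$
Subtracting it from (7), we obtain
$$p_i\big(f_{j,i-1}-C_j(z_{i-1})\big)\ge\sum_{a=i}^{L-1}(p_a-p_{a+1})\big(f_{j,a}-C_j(z_a)\big)\ge0 .$$
This proves (a) and completes the induction.

For $i=1$, property (a) and (8) give $z_0\le\zeta_{j_1,0}\le P$. ∎

Thus $\mathbf R$ has a design of cost at most $(1+\delta)m$. Dividing all the rates and segment boundaries by $1+\delta$ preserves (2) and reduces the cost to at most $m$. Taking closures and using Proposition 1 proves Theorem 1. ∎

## VI. Proof of Theorem 2

For achievability, replace the sum of Gaussian codewords in Section IV by a standard superposition codebook [20], with $U_0$ as a time-sharing sequence. A user that knows the first $i-1$ codewords and the other components of the level-$i$ index can decode its own component at any rate below $I(U_i;Y_j\mid U_{i-1})$ per channel use of the slot. The rest is unchanged.

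For the converse, Section V-A applies, and we need an array $c\in\mathcal F_L$ that satisfies (2). We may assume physical degradedness. We may also let $Y_j$ include $Y_1,\dots,Y_{j-1}$, since this changes none of the mutual informations.

*Constraints along a monotone path.* Fix $j_1\le\dots\le j_{L+1}$ in $[J]$. Let $Q$ be uniform on $[n]$ and independent of everything else. Put $X=X_Q$ and
$$U_a=\big(V_a,T,Q,Y_{j_{a+1}}^{Q-1}\big),\qquad 0\le a<L .$$
These variables are nested, so they form the required Markov chain. As the channel is memoryless, at blocklength $n$ we have
$$f_{j,a}=I\big(X_Q;Y_{j,Q}\mid V_a,T,Q,Y_j^{Q-1}\big).$$
Conditioning on more past outputs can only reduce this quantity. Hence $I(X;Y_j\mid U_a)$ is at least $f_{j,a}$ when $j\ge j_{a+1}$, and at most $f_{j,a}$ when $j\le j_{a+1}$.

If $j_i\le j\le j_{i+1}$, replacing each $f_{j,a}$ by $I(X;Y_j\mid U_a)$ therefore does not decrease the right side of (7). A further subsequence gives an array $c\in\mathcal F_L$ with
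$$\Delta_{j,i}(c)\ge0\qquad\text{whenever } j_i\le j\le j_{i+1}. \tag{10}$$

*Reduction to monotone paths.* Constraint (2) is trivial outside $\mathcal I=\{(j,i):R_j>u_{i-1}\}$. The set $\mathcal F_L$ is compact, and it is convex by time-sharing. Suppose that none of its arrays satisfies all the constraints. By the minimax theorem, there are $\epsilon>0$ and a probability vector $\mu$ on $\mathcal I$ with
$$\sum_{(j,i)}\mu_{j,i}\Delta_{j,i}(c)\le-\epsilon\qquad\text{for all } c\in\mathcal F_L. \tag{11}$$
Among the vectors satisfying (11), choose one that maximizes $\sum\mu_{j,i}\,ji$.

Suppose its support contains $(j,i')$ and $(j',i)$ with $j<j'$ and $i<i'$. Then $(j,i)$ and $(j',i')$ lie in $\mathcal I$, and both classes need all of segments $i,\dots,i'-1$. By degradedness,
$$\Delta_{j,i'}+\Delta_{j',i}-\Delta_{j,i}-\Delta_{j',i'}=\sum_{a=i}^{i'-1}p_a(c_{j',a}-c_{j,a})\ge0 .$$
Moving equal masses from $(j,i')$ and $(j',i)$ to $(j,i)$ and $(j',i')$ preserves (11) and increases $\sum\mu_{j,i}\,ji$. So the support contains no such pair.

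Let $j_i$ be the largest class in the support at a level smaller than $i$, or $1$ if there is none. Every $(j,i)$ in the support then satisfies $j_i\le j\le j_{i+1}$, so (10) contradicts (11). The required array exists, and the scaling at the end of Section V completes the proof. ∎

## VII. Numerical Results

We compare $\mathcal R(P,m)$ for the Gaussian BC with a layer-by-layer benchmark. In the benchmark, layer $l$ is cached with a fraction $q_l$, and $\sum_lq_lR^{(l)}\le m$. Its coded packets are allotted their many-user rate $R^{(l)}\bar q_l/q_l$ [15]. They form the $l$-th message of an ordinary superposition code, whose rate is $c_l=C_l(z_{l-1})-C_l(z_l)$.

With $m_l=q_lR^{(l)}$, the constraint on layer $l$ is $R^{(l)}(R^{(l)}-m_l)\le m_lc_l$. Its largest solution lies between $\sqrt{m_lc_l}$ and $\sqrt{m_lc_l}+m_l$. Put $\Omega_l=\sum_{j\ge l}w_j$. By the Cauchy–Schwarz inequality, the best weighted sum rate of the benchmark lies between $\sqrt{m\Lambda_s}$ and $\sqrt{m\Lambda_s}+m$, where
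$$\Lambda_s=\max_{\mathbf z}\sum_l\Omega_l^2c_l=\int_0^P\max_l\Omega_l^2\gamma_l(z)\,dz .$$
The second equality holds because the maximizing index can be chosen non-increasing in $z$. By Proposition 2, the gain of optimal coding over the benchmark tends to $\sqrt{\Lambda/\Lambda_s}$ as $m\to0$.

**This limiting gain is at most 2, and the constant is sharp.** Fix $z$, and put $\gamma_0=0$ and $A=\max_l\Omega_l\sqrt{\gamma_l}$. Then
$$B_l=\sum_{j\le l}\Omega_j(\gamma_j-\gamma_{j-1})\le A\sum_{j\le l}\frac{\gamma_j-\gamma_{j-1}}{\sqrt{\gamma_j}}\le2A\sqrt{\gamma_l},$$
so $\Lambda\le4\Lambda_s$. For sharpness, take $\sigma_j^2=1/j$ and $\Omega_j=j^{-1/2}$. As $P\to0$, the limit of $\Lambda/\Lambda_s$ is at least $(\sum_{j\le J}j^{-1/2})^2/J$, which tends to 4 as $J$ grows.

For two classes with equal weights, $l=2$ attains the maximum in $\Lambda$ for every $z$, and
$$\Lambda=\frac14\left[C_2(P)+3C_1(P)-\frac{\log_2e}{2}\cdot\frac{(\sigma_1^2-\sigma_2^2)P}{\sigma_1^2(\sigma_1^2+P)}\right].$$
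Take $P=2$, $\sigma_1^2=4$ and $\sigma_2^2=1$, the power and the extreme noise variances used in [9]. Then $\Lambda\approx0.372$ and $\Lambda_s\approx0.292$. For small $m$, the largest average rate in $\mathcal R(P,m)$ is about $0.610\sqrt m$, against $0.541\sqrt m$ for the benchmark.

## VIII. Conclusions

For channel-oblivious uncoded placement, we have found the capacity region of cache-aided Gaussian and degraded discrete memoryless BCs with multi-layer messages, in the limit of large classes and libraries. In this limit it is optimal to cache the earlier parts of each file more widely, and to superpose codewords over nested groups of users. Theorem 1 bounds how much a finite system can gain over the limit.

The exact region for finite populations is not determined here, nor is the region for the channel-aware placement of [9]. Coded placement is also outside our converse. Already for $J=1$, allowing it raises the question of whether uncoded placement is optimal on a noiseless link with many users and files, for which [21] gives a factor of 2.

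## Appendix A: Proof of Proposition 2

Let $\Omega_l=\sum_{j\ge l}w_j$, $\Omega_{J+1}=0$ and $\gamma_0=0$. For $\tau\ge0$ define
$$\beta_j(\tau)=(2\Omega_j-\tau)^+-(2\Omega_{j+1}-\tau)^+,\qquad\Phi(\tau,z)=\tau\sum_j\beta_j(\tau)\gamma_j(z).$$
Each $\beta_j$ is non-negative and non-increasing. Summation by parts gives
$$\sum_j\beta_j(\tau)\gamma_j=\sum_j(2\Omega_j-\tau)^+(\gamma_j-\gamma_{j-1})=\max_l\,(2B_l-\tau\gamma_l)^+ .$$
Consequently,
$$\max_\tau\Phi(\tau,z)=\max_l\frac{B_l(z)^2}{\gamma_l(z)}. \tag{12}$$
Every maximizing $\tau$ equals $B_l/\gamma_l\in(0,1]$ for some maximizing $l$.

*Upper bound.* Take a design of cost at most $m$ and a number $\epsilon\in(0,1)$. The sequence $\beta_j(2p_a/\epsilon)$ is non-negative and non-decreasing in $a$. A non-negative combination of the constraints (2), followed by (12), gives
$$\sum_{j,a}\beta_j(2p_a/\epsilon)\,\bar p_a\rho_{j,a}\le\sum_{j,a}\beta_j(2p_a/\epsilon)\,p_ac_{j,a}\le\frac\epsilon2\Lambda .$$
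On the left, the intersection of layer $l$ and segment $a$ has coefficient
$$(2\Omega_l-2p_a/\epsilon)^+\,\bar p_a\ \ge\ 2(1-\epsilon)(\Omega_l-p_a/\epsilon).$$
The left side is therefore at least $2(1-\epsilon)(\sum_jw_jR_j-m/\epsilon)$. It follows that
$$\sum_jw_jR_j\le\frac m\epsilon+\frac{\epsilon\Lambda}{4(1-\epsilon)} .$$
The minimum over $\epsilon$ is $m+\sqrt{m\Lambda}$.

*Lower bound.* Let $\tau(z)$ be the largest maximizer in (12). We first show that it is non-decreasing. Take $0<\tau<\tau'\le1$, and let $l$ be the last index with $2\Omega_l>\tau'$. The coefficient $\tau'\beta_j(\tau')-\tau\beta_j(\tau)$ is non-negative for $j<l$ and non-positive for $j>l$. The ratio $\gamma_j(z)/\gamma_l(z)$ is non-decreasing in $z$ for $j<l$ and non-increasing for $j>l$. Hence
$$\frac{\Phi(\tau',z)-\Phi(\tau,z)}{\gamma_l(z)}$$
is non-decreasing in $z$. Once $\tau'$ is at least as good as $\tau$, it remains so for all larger $z$, which proves the claim.

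Take a partition $P=z_0>\dots>z_L=0$. Let $\tau_i=\tau(z_{i-1})$, and let $l_i$ be a corresponding maximizing index. For $\kappa>0$ put
$$p_i=\frac{\kappa\tau_i}{1+\kappa\tau_i},\qquad\nu_{j,i}=\kappa\tau_i\,c_{\min\{j,l_i\},i},\qquad R_j=\sum_i\nu_{j,i}.$$
The $p_i$ are non-increasing, $\nu_{j,i}$ is non-decreasing in $j$, and $\bar p_i\nu_{j,i}\le p_ic_{j,i}$. Lemma 1 therefore gives a design for $\mathbf R$. Its weighted sum rate and cost satisfy
$$\sum_jw_jR_j=\kappa\sum_i\tau_i\int_{z_i}^{z_{i-1}}B_{l_i}(z)\,dz,\qquad\text{cost}\le\kappa^2\sum_i\tau_i^2\int_{z_i}^{z_{i-1}}\gamma_{l_i}(z)\,dz .$$
As the mesh of the partition tends to zero, the right sides converge to $\kappa\Lambda$ and $\kappa^2\Lambda$, by uniform continuity. Letting $\kappa$ increase to $\sqrt{m/\Lambda}$ proves the bound. ∎
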